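\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{DH}{$D$-Hurwitz assumption}

\begin{document}

\title{A short proof of the stability criteria for singularly perturbed impulsive linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haidar, Chitour, Daafouz, Mason and Sigalotti compared the maximal Lyapunov exponent of a singularly perturbed impulsive linear switched system, having a compact set of modes and Hurwitz fast blocks, with the exponents of three single-scale systems. We give a short, self-contained proof of their two main theorems. The lower bounds come from a trace argument, and the upper bounds from an estimate on one switching interval. We also show that their upper bound without dwell time is an exact limit under its own hypothesis, namely that the transient dynamics decay exponentially at switching times.
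\end{abstract}

\section{Introduction}

Let $\e>0$ be small, and let $X(t)\in\R^d$ obey
\[
E^\e_kP_k\dot X(t)=\Lambda_kX(t)\quad\text{on }[t_k,t_{k+1}),
\qquad X(t_{k+1})=R_kX(t_{k+1}^-),
\]
where $P_k$ is invertible and $E^\e_k$ is diagonal with entries $1$ and $\e$. A switch may change the vector field, reset the state, and turn slow variables into fast ones. The question is whether the stability of this system for small $\e$ can be read from systems that do not contain $\e$.

Such models, which arise in steel rolling, were analyzed with Lyapunov functions in~\cite{rejeb}. For fixed slow variables and no jumps, bounds on the limiting Lyapunov exponent were found in~\cite{bounds}. Necessary conditions for stability with switching slow variables followed in~\cite{cdc}. The general case is treated in the two main theorems of Haidar, Chitour, Daafouz, Mason and Sigalotti~\cite{source}. Their proof rests on a Berger--Wang formula for impulsive systems, proved in the companion paper~\cite{companion} and then transferred to each system in turn, and on an $\e$-dependent triangularization of the modes. Its longest part is the upper bound without dwell time. That part uses two Lyapunov functions, a two-level decomposition of the time axis, and a perturbation bound for long matrix products.

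We prove both theorems in full, without using any result of~\cite{source,companion}. There are three simplifications.
\begin{itemize}
\item The hypothesis of the upper bound without dwell time forces each jump matrix to vanish on the slow subspace of its mode. This fact is recorded in~\cite[Remark~2]{source}, where it is attributed to~\cite{companion}, but it is not used in the proof there. We use it to reduce the bound to the inequality $e^{-\beta s}+K\e\min(1,s)\le1$. One norm and one switching interval then suffice, and the bound turns out to be the exact limit.
\item The Berger--Wang type statement behind the lower bounds is proved directly, from a trace argument and one inequality for the growth function. No reduction to irreducible systems and no extremal norm are needed.
\item The coordinates do not depend on $\e$. One estimate, valid for all times, replaces the triangularization and the distinction between intervals longer and shorter than $\e|\log\e|$.
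\end{itemize}
Beyond elementary linear algebra and differential equations, we use only Levitzki's theorem on semigroups of nilpotent matrices.

Several ideas are borrowed. Passing to the limit along a periodic signal is the method of~\cite{bounds,source}, and perturbing a Lyapunov norm under a dwell time is that of~\cite{source}. The norm is built as by Rota and Strang~\cite{RS}. The coordinates and the boundary-layer approximation are classical~\cite{KKO}; see also~\cite{rejeb}. The sources of the trace argument are given in Section~\ref{sec:exponents}.

Sections~\ref{sec:problem} and~\ref{sec:aux} contain the definitions and the two theorems. Section~\ref{sec:exponents} relates Lyapunov exponents to periodic signals. The theorems are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, and Section~\ref{sec:example} revisits an example of~\cite{source}. The estimate for a single mode is proved in the Appendix.

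\subsection{Notation}

We write $M_n(\R)$ for the real $n\times n$ matrices, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its operator norm. Any other norm $|\cdot|_*$ has operator norm $\|\cdot\|_*$. The spectral radius and the spectral abscissa are $\rho$ and $\alpha$. The upper left $n\times m$ block of $Q$ is $(Q)_{n,m}$. A set of square matrices is \emph{product bounded} if the finite products of its elements form a bounded set.

The letter $K$ stands for positive constants that may change from line to line. They never depend on a mode, a signal or a time. In Sections~\ref{sec:lower} and~\ref{sec:upper} and in the Appendix they do not depend on $\e$ either.

\section{Problem formulation and main assumption}\label{sec:problem}

\subsection{The singularly perturbed system}

The setting is that of~\cite{source}. Let $d\ge2$, and let
\[
\cK\subset\{1,\dots,d-1\}\times\mathrm{GL}(d,\R)\times M_d(\R)\times M_d(\R)
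\]
be nonempty and compact. Its elements $\s=(\ell,P,\Lambda,R)$ are the \emph{modes}. A \emph{signal with dwell time $\tau\ge0$} consists of times $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\ge\tau$, and of a mode $\s_k$ for each interval $[t_k,t_{k+1})$. Either $t_k\to\infty$, or there are finitely many switching times and the last interval is unbounded. As in~\cite{source,companion}, consecutive modes may coincide. An object attached to $\s_k$ carries the index $k$, and we omit the mode when it is clear.

For $\e>0$, the system under study is
\[
\Sigma^\e_\tau:\quad
\begin{cases}
\diag(I_{\ell_k},\e I_{d-\ell_k})P_k\dot X(t)=\Lambda_kX(t),&t\in[t_k,t_{k+1}),\\
X(t_k)=R_{k-1}X(t_k^-),&k\ge1,
\end{cases}
\]
driven by all signals with dwell time $\tau$.

\begin{definition}
Let $\Sigma$ be any of the switched systems in this paper, and let $\Phi(t)$ be its flow from time $0$ to time $t$ along a signal. The system is \emph{exponentially stable} (ES) if, for some $\kappa,\delta>0$, every signal satisfies $\|\Phi(t)\|\le\kappa e^{-\delta t}$ for all $t\ge0$. It is \emph{exponentially unstable} (EU) if, for some $\kappa,\delta>0$, some signal and some $\xi\ne0$ satisfy $|\Phi(t)\xi|\ge\kappa e^{\delta t}|\xi|$ for all $t\ge0$. Its \emph{maximal Lyapunov exponent} is
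\[
\lambda(\Sigma)=\limsup_{t\to\infty}\frac1t\log\sup\|\Phi(t)\|,
\]
with the supremum over all signals. Restricting the supremum to signals that switch at time $t$ defines $\tilde\lambda(\Sigma)$.
\end{definition}

Clearly ES implies $\lambda<0$, and EU implies $\lambda>0$.

\subsection{Main assumption}

For each mode write $\Lambda P^{-1}=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ with $A\in M_\ell(\R)$. The following is assumed throughout.

\begin{DH}
Every mode satisfies $\alpha(D)<0$.
\end{DH}

We shall use a standard consequence of compactness. If square matrices $H_\s$ depend continuously on $\s\in\cK$ and $\alpha(H_\s)<\gamma$ for all $\s$, then there is $a>0$ such that
\begin{equation}\label{eq:uniform}
\|e^{tH_\s}\|\le Ke^{(\gamma-a)t},\qquad \s\in\cK,\ t\ge0.
\end{equation}
To see this, apply Cauchy's formula on one contour in $\{\operatorname{Re}z<\gamma\}$ that encloses all the spectra.

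\section{Auxiliary systems and statement of the main results}\label{sec:aux}

\subsection{Slow and fast coordinates}

For each mode set
\[
L=D^{-1}C,\qquad M=A-BL,\qquad
T=\begin{pmatrix}I_\ell&0\\L&I_{d-\ell}\end{pmatrix}P,\qquad
\Pi=T^{-1}\diag(I_\ell,0)T.
\]
These matrices and $T^{-1}$ are continuous on $\cK$, hence bounded. The range of the projection $\Pi$ is the slow subspace of the mode. If $PX=(x,y)$, then $TX=(x,z)$ with $z=Lx+y$. Between switches $\dot x=Ax+By=Mx+Bz$ and $\e\dot y=Dz$, so that
\begin{equation}\label{eq:Heps}
\begin{pmatrix}\dot x\\\dot z\end{pmatrix}=H^\e\begin{pmatrix}x\\z\end{pmatrix},
\qquad
H^\e=\begin{pmatrix}M&B\\LM&LB+D/\e\end{pmatrix}.
\end{equation}
In the variable $\xi=T_kX$, system $\Sigma_\tau^\e$ therefore has the form
\begin{equation}\label{eq:class}
\dot\xi(t)=H_k\xi(t)\quad\text{on }[t_k,t_{k+1}),\qquad
\xi(t_k)=\bigl(T_kR_{k-1}T_{k-1}^{-1}\bigr)_{n_k,n_{k-1}}\,\xi(t_k^-),
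\end{equation}
with $n=d$ and $H=H^\e$. In general we allow $n=d$ or $n=\ell$ in~\eqref{eq:class}, and any $H_\s\in M_n(\R)$ that is continuous in $\s$.

\subsection{Slow and transient dynamics}

The three auxiliary systems of~\cite{source} are as follows.
\begin{itemize}
\item The \emph{reduced system} $\bar\Sigma_\tau$ is~\eqref{eq:class} with $n=\ell$, $H=M$ and dwell time $\tau$.
\item The \emph{transient system} $\hat\Sigma$ is~\eqref{eq:class} with $n=d$, $H=\diag(0,D)$ and dwell time $0$.
\item The system $\tilde\Sigma$ is $\bar\Sigma_0$ with its jump matrices replaced by $(T_kF_{k-1}R_{k-1}T_{k-1}^{-1})_{\ell_k,\ell_{k-1}}$. Here $F_{k-1}$ is chosen freely, as part of the signal, among the finite (possibly empty) products of matrices $RT^{-1}\diag(I_\ell,e^{sD})T$ with $\s\in\cK$ and $s>0$.
\end{itemize}
We also put
\[
\mathcal R=\{R\mid\s\in\cK\},\qquad
\bar{\mathcal R}=\{R\Pi\mid\s\in\cK\},\qquad
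\bar\alpha=\max_{\s\in\cK}\alpha(M).
\]

\subsection{Main results}

\begin{theorem}\label{thm:lower}
Under the $D$-Hurwitz assumption, the following hold.
\begin{enumerate}
\item Let $\tau>0$. Then $\lambda(\bar\Sigma_\tau)\le\liminf_{\e\searrow0}\lambda(\Sigma^\e_\tau)$. If $\bar\Sigma_\tau$ is EU, so is $\Sigma^\e_\tau$ for all small $\e$.
\item The same conclusions hold for $\tau=0$ if $\bar{\mathcal R}$ is product bounded.
\item Let $\mathcal R$ be product bounded. Then $\lambda(\hat\Sigma)\le\liminf_{\e\searrow0}\e\lambda(\Sigma^\e_0)$. If in addition $\hat\Sigma$ is EU, there is $\gamma>0$ such that, for all small $\e$, $\Sigma_0^\e$ is EU and $\lambda(\Sigma^\e_0)\ge\gamma/\e$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Under the $D$-Hurwitz assumption, the following hold.
\begin{enumerate}
\item Let $\tau>0$. Then $\lim_{\e\searrow0}\lambda(\Sigma^\e_\tau)=\lambda(\bar\Sigma_\tau)$. If $\bar\Sigma_\tau$ is ES, so is $\Sigma^\e_\tau$ for all small $\e$.
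\item Let $\tilde\lambda(\hat\Sigma)<0$. Then $\lim_{\e\searrow0}\lambda(\Sigma^\e_0)=\lambda(\tilde\Sigma)=\bar\alpha$. If in addition $\tilde\Sigma$ is ES, so is $\Sigma^\e_0$ for all small $\e$.
\end{enumerate}
\end{theorem}

These statements contain Theorems~1 and~2 of~\cite{source}, as well as Corollaries~1 and~2 there. In~\cite{source}, item~2 of Theorem~\ref{thm:lower} also assumes that $\mathcal R$ is product bounded, and item~3 has $\max\{0,\liminf\e\lambda(\Sigma^\e_0)\}$ on the right. In item~2 of Theorem~\ref{thm:upper}, the equalities replace the inequality $\limsup\lambda(\Sigma_0^\e)\le\lambda(\tilde\Sigma)$.

\section{Lyapunov exponents and periodic signals}\label{sec:exponents}

Fix a system $\Sigma$ of the form~\eqref{eq:class} with dwell time $\tau$. Define $d\times d$ matrices
\[
U_\s(t)=T^{-1}\diag(e^{tH},0)T,\qquad G_\s=T^{-1}\diag(H,0)T,
\]
where the zero blocks are absent if $n=d$. They satisfy
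\begin{equation}\label{eq:group}
U_\s(t+s)=U_\s(t)e^{sG_\s}.
\end{equation}
For $\Sigma^\e_\tau$, $\bar\Sigma_\tau$ and $\hat\Sigma$ we write $U^\e$, $\bar U$ and $\hat U$. Thus $\bar U_\s(0)=\Pi$ and $\hat U_\s(0)=I_d$.

A \emph{letter} is a pair $(\s,s)$ with $\s\in\cK$, $s>0$ and $s\ge\tau$. A \emph{word} is a finite sequence $w=((\s_1,s_1),\dots,(\s_m,s_m))$ of letters. Its duration and its matrix are
\[
|w|=s_1+\dots+s_m,\qquad U[w]=R_mU_{\s_m}(s_m)\cdots R_1U_{\s_1}(s_1).
\]
The empty word has duration $0$ and matrix $I_d$. If $t\in[t_k,t_{k+1})$ and $w$ describes the signal on $[0,t_k)$, induction on $k$ gives
\begin{equation}\label{eq:flow}
T_k^{-1}\begin{pmatrix}\Phi(t)&0\\0&0\end{pmatrix}T_0=U_{\s_k}(t-t_k)\,U[w].
\end{equation}
Any word followed by any constant mode is a signal. Hence, up to factors bounded above and below, the norms of the flows at time $t$ are exactly the numbers $\|U_\s(r)U[w]\|$ with $r\ge0$ and $r+|w|=t$. For $\Sigma^\e_\tau$, the right side of~\eqref{eq:flow} is the flow in the original variable $X$.

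A \emph{cycle} $c$ is one period of a periodic signal. It is either a nonempty word, or a \emph{constant cycle}, that is, a mode $\s$ held for a time $s>0$ with no jump. In the second case we set $|c|=s$ and $U[c]=U_\s(s)$.

We show that cycles detect the Lyapunov exponent. For discrete-time systems this is the theorem of Berger and Wang~\cite{BW}, and for impulsive systems it is due to~\cite{companion}. Our proof combines two known devices. One is the use of traces to bound a matrix semigroup, familiar in the irreducible case~\cite[Lemma~4]{Breuillard}. The other is to bound a product of $d$ matrices by the $(d-1)$st power of their norms, as in Bochi's inequality and his proof of the spectral radius formula~\cite[Section~1]{Bochi}. We need \emph{Levitzki's theorem}~\cite[Section~2.1]{RR}: a multiplicative semigroup of nilpotent complex $d\times d$ matrices is simultaneously triangularizable. In particular, any product of $d$ of its elements is zero.

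\begin{lemma}\label{lem:trace}
Let $\mathcal S\subset M_d(\R)$ be a multiplicative semigroup containing $I_d$, with $\rho(N)\le1$ for all $N\in\mathcal S$. There is $K$, depending only on $\mathcal S$, such that $\|N_d\cdots N_1\|\le Kb^{d-1}$ whenever $b\ge1$ and $N_1,\dots,N_d\in\mathcal S$ have norm at most $b$.
\end{lemma}

\begin{proof}
The linear span $\mathcal A$ of $\mathcal S$ is an algebra. Choose a basis $S_1,\dots,S_m\in\mathcal S$ of it, and define $f:\mathcal A\to\R^m$ by $f(N)=(\tr(NS_j))_j$. The kernel of $f$ is
\[
\mathcal J=\{J\in\mathcal A\mid\tr(JN)=0\text{ for all }N\in\mathcal A\}.
\]
It is closed under products. Each $J\in\mathcal J$ has $\tr(J^k)=0$ for all $k\ge1$, and so is nilpotent. By Levitzki's theorem, products of $d$ elements of $\mathcal J$ vanish.

Since $|\tr N|\le d$ on $\mathcal S$, the map $f$ is bounded on $\mathcal S$. It is also injective on a linear complement of $\mathcal J$ in $\mathcal A$. Projecting onto that complement, we can write $N_i=J_i+W_i$ with $J_i\in\mathcal J$ and $\|W_i\|\le K$. Expand $(J_d+W_d)\cdots(J_1+W_1)$. The term $J_d\cdots J_1$ is zero. Every other term has at most $d-1$ factors $J_i$, each of norm at most $b+K$.
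\end{proof}

\begin{lemma}\label{lem:cycle}
Let $\Sigma$ have the form~\eqref{eq:class}. Assume that $\tau>0$ or that $\{RU_\s(0)\mid\s\in\cK\}$ is product bounded. For each real $\gamma<\lambda(\Sigma)$ there is a cycle $c$ with $\rho(U[c])>e^{\gamma|c|}$.
\end{lemma}

\begin{proof}
Replacing $H$ by $H-\mu I$ multiplies $U[c]$ by $e^{-\mu|c|}$, lowers $\lambda(\Sigma)$ by $\mu$, and leaves $U_\s(0)$ unchanged. We may therefore assume $\gamma<0<\lambda(\Sigma)$. Suppose that there is no such cycle. Constant cycles then give $\alpha(H_\s)<0$ for all $\s$, so $\|U_\s(t)\|\le K$ by~\eqref{eq:uniform}. The other cycles show that Lemma~\ref{lem:trace} applies to the semigroup of all matrices $U[w]$. Put
\[
g(t)=\sup_{|w|\le t}\|U[w]\|\ge1,\qquad\theta=\limsup_{t\to\infty}\frac{\log g(t)}t.
\]
By~\eqref{eq:flow}, $\theta\ge\lambda(\Sigma)>0$.

We claim that $g(t)\le Ke^{Kt}$, so that $\theta<\infty$. If $\tau>0$, this holds because $w$ has at most $|w|/\tau$ letters. In the other case, let $|x|_*=\sup_N|Nx|$, where $N$ runs over $I_d$ and all products of the matrices $RU_\s(0)$. Then $\|RU_\s(0)\|_*\le1$, and~\eqref{eq:group} gives $\|RU_\s(s)\|_*\le e^{Ks}$. The claim follows.

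Now let $t>0$ and $|w|\le dt$. Read $w$ letter by letter, and cut after a letter whenever the duration since the previous cut exceeds $t$. There are at most $d-1$ cuts. So $w$ is a concatenation of $d$ possibly empty pieces, each a word of duration at most $t$ followed by at most one letter. The matrix of each piece has norm at most $Kg(t)$, and Lemma~\ref{lem:trace} yields
\[
g(dt)\le Kg(t)^{d-1}.
\]
Hence $d\theta\le(d-1)\theta$, which contradicts $0<\theta<\infty$.
\end{proof}

Conversely, a cycle produces a solution with the corresponding growth.

\begin{lemma}\label{lem:periodic}
If a cycle of $\Sigma^\e_\tau$ satisfies $\rho(U^\e[c])>e^{\gamma|c|}$, then $\lambda(\Sigma^\e_\tau)\ge\gamma$. If also $\gamma>0$, then $\Sigma^\e_\tau$ is EU.
\end{lemma}

\begin{proof}
Let $v$ be a complex unit left eigenvector of $U^\e[c]$ for an eigenvalue of maximal modulus. Choose $X(0)\in\R^d$ with $|vX(0)|=1$ and repeat $c$ periodically. Then $|X(m|c|)|\ge|vU^\e[c]^mX(0)|\ge e^{\gamma m|c|}$ for all integers $m\ge0$. Given $t\ge0$, take $m=\lceil t/|c|\rceil$. The passage from $t$ to $m|c|$ lasts at most one period and contains a bounded number of jumps, so its matrix is bounded independently of $t$. Thus $|X(t)|\ge\kappa e^{\gamma t}$ for some $\kappa>0$ and all $t\ge0$.
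\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The flow of one mode is the reduced flow plus a boundary layer, up to a small error. The next lemma, a variant of~\cite[Lemma~8]{source}, makes this precise. It is proved in the Appendix.

\begin{lemma}\label{lem:approx}
Let $\gamma>\bar\alpha$. There is $\e_0>0$ such that, for all $\e\in(0,\e_0]$, $\s\in\cK$ and $t\ge0$,
\begin{equation}\label{eq:approx}
\bigl\|e^{-\gamma t}\bigl(U^\e_\s(t)-\bar U_\s(t)\bigr)-\bigl(\hat U_\s(t/\e)-\Pi\bigr)\bigr\|\le K\min(\e,t).
\end{equation}
\end{lemma}

By~\eqref{eq:uniform}, the boundary layer $\hat U_\s(s)-\Pi=T^{-1}\diag(0,e^{sD})T$ has norm at most $Ke^{-as}$ for some $a>0$. Therefore
\begin{equation}\label{eq:tikhonov}
e^{-\gamma t}\|U^\e_\s(t)-\bar U_\s(t)\|\le K(\e+e^{-at/\e}).
\end{equation}

\subsection{Proof of items 1 and 2}

Let $\gamma<\lambda(\bar\Sigma_\tau)$. Since $R\bar U_\s(0)=R\Pi$, Lemma~\ref{lem:cycle} applies in both items and gives a cycle with $\rho(\bar U[c])>e^{\gamma|c|}$. By~\eqref{eq:tikhonov}, used with any rate above $\bar\alpha$, we have $U^\e_\s(t)\to\bar U_\s(t)$ for each $t>0$. Hence $U^\e[c]\to\bar U[c]$ as $\e\searrow0$. The spectral radius is continuous, so $\rho(U^\e[c])>e^{\gamma|c|}$ for all small $\e$. Lemma~\ref{lem:periodic} gives $\lambda(\Sigma^\e_\tau)\ge\gamma$ for these $\e$, which proves the inequality. If $\bar\Sigma_\tau$ is EU, we can choose $\gamma>0$, and the same lemma shows that $\Sigma^\e_\tau$ is EU.\qed

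\subsection{Proof of item 3}

Let $\gamma<\lambda(\hat\Sigma)$. Since $R\hat U_\s(0)=R$, Lemma~\ref{lem:cycle} gives a cycle with $\rho(\hat U[c])>e^{\gamma|c|}$. Multiply all its durations by $\e$ to get a cycle $c_\e$ of $\Sigma^\e_0$. By~\eqref{eq:Heps}, $\e H^\e\to\diag(0,D)$. So $U^\e_\s(\e s)\to\hat U_\s(s)$, and $U^\e[c_\e]\to\hat U[c]$. For all small $\e$ we obtain
\[
\rho(U^\e[c_\e])>e^{\gamma|c|}=e^{(\gamma/\e)|c_\e|}.
\]
Lemma~\ref{lem:periodic} gives $\lambda(\Sigma^\e_0)\ge\gamma/\e$, which proves the inequality. If $\hat\Sigma$ is EU, choosing $\gamma>0$ gives the last assertion.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We first construct a Lyapunov norm.

\begin{lemma}\label{lem:norm}
Let $\Sigma$ have the form~\eqref{eq:class} and let $\mu\in\R$. Assume that $\lambda(\Sigma)<\mu$, or that $\Sigma=\hat\Sigma$ and $\tilde\lambda(\hat\Sigma)<\mu$. Then there is a norm on $\R^d$ for which $\|RU_\s(s)\|_*\le e^{\mu s}$ for every letter $(\s,s)$.
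\end{lemma}

\begin{proof}
There is $t_*>0$ such that $\|U[w]\|\le Ke^{\mu|w|}$ whenever $|w|\ge t_*$. In the first case this is because $U[w]$ is a jump matrix times a matrix~\eqref{eq:flow} with $t=|w|$. In the second case $U[w]$ is itself the matrix~\eqref{eq:flow} at the switching time $|w|$.

For any nonempty $w$, lengthen its first letter by $t_*$ to get $w'$. By~\eqref{eq:group}, $U[w]=U[w']e^{-t_*G_{\s_1}}$. So the bound holds for all words, with a larger $K$. Thus $|x|_*=\sup_we^{-\mu|w|}|U[w]x|$ is finite and at least $|x|$, and it defines a norm. Restricting the supremum to words that begin with $(\s,s)$ gives $|x|_*\ge e^{-\mu s}|RU_\s(s)x|_*$.
\end{proof}

In both items we shall take a rate $\gamma>\bar\alpha$ and find a norm, independent of $\e$, such that for all small $\e$
\begin{equation}\label{eq:step}
e^{-\gamma t}\|RU^\e_\s(t)\|_*\le1\qquad\text{for every letter }(\s,t).
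\end{equation}
Multiplying these inequalities gives $\|U^\e[w]\|\le Ke^{\gamma|w|}$. Also $\|U^\e_\s(r)\|\le Ke^{\gamma r}$ for all $r\ge0$, by~\eqref{eq:uniform} and~\eqref{eq:tikhonov}. By~\eqref{eq:flow}, every flow of $\Sigma^\e_\tau$ then has norm at most $Ke^{\gamma t}$. So~\eqref{eq:step} implies that $\lambda(\Sigma^\e_\tau)\le\gamma$, and that $\Sigma^\e_\tau$ is ES if $\gamma<0$.

\subsection{Proof of item 1}

Let $\gamma>\mu>\lambda(\bar\Sigma_\tau)$. Signals with no switch show that $\lambda(\bar\Sigma_\tau)\ge\bar\alpha$, so $\gamma>\bar\alpha$. Take the norm given by Lemma~\ref{lem:norm} for $\bar\Sigma_\tau$ and $\mu$. For $t\ge\tau$, estimate~\eqref{eq:tikhonov} yields
\[
e^{-\gamma t}\|RU^\e_\s(t)\|_*\le e^{-(\gamma-\mu)\tau}+K(\e+e^{-a\tau/\e}).
\]
The right side is less than $1$ for small $\e$, so~\eqref{eq:step} holds. Hence $\limsup_{\e\searrow0}\lambda(\Sigma^\e_\tau)\le\lambda(\bar\Sigma_\tau)$, and Theorem~\ref{thm:lower} gives the limit. If $\bar\Sigma_\tau$ is ES, we can choose $\gamma<0$, and then $\Sigma^\e_\tau$ is ES.\qed

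\subsection{Proof of item 2}

Choose $\beta>0$ with $\tilde\lambda(\hat\Sigma)<-\beta$. Lemma~\ref{lem:norm} gives a norm such that
\[
\|R\hat U_\s(s)\|_*\le e^{-\beta s},\qquad\s\in\cK,\ s>0.
\]
Since $\hat U_\s(s)\to\Pi$ as $s\to\infty$, it follows that
\[
R\Pi=0\qquad\text{for every mode}.
\]
Equivalently, the first $\ell$ columns of $RT^{-1}$ vanish. So all jump matrices of $\tilde\Sigma$ are zero. Its flow is $e^{tM_0}$ before the first switch and $0$ from then on, and~\eqref{eq:uniform} gives $\lambda(\tilde\Sigma)=\bar\alpha$.

Let $\gamma>\bar\alpha$. Multiply the matrix in~\eqref{eq:approx} on the left by $R$, and use $R\bar U_\s(t)=0$ and $R\Pi=0$. With $s=t/\e$, we get
\[
e^{-\gamma t}\|RU^\e_\s(t)\|_*\le\|R\hat U_\s(s)\|_*+K\min(\e,t)\le e^{-\beta s}+K\e\min(1,s).
\]
The function $1-e^{-\beta s}$ is concave and increasing, so it is at least $(1-e^{-\beta})\min(1,s)$. Thus~\eqref{eq:step} holds once $\e\le\e_0$ and $K\e\le1-e^{-\beta}$. This proves $\limsup_{\e\searrow0}\lambda(\Sigma^\e_0)\le\bar\alpha$. If $\tilde\Sigma$ is ES, we can choose $\gamma<0$, and then $\Sigma^\e_0$ is ES.

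Finally, take a mode with $\alpha(M)=\bar\alpha$. By~\eqref{eq:tikhonov}, $\rho(U^\e_\s(1))\to\rho(\bar U_\s(1))=e^{\bar\alpha}$. Lemma~\ref{lem:periodic}, applied to this constant cycle, gives $\liminf_{\e\searrow0}\lambda(\Sigma^\e_0)\ge\bar\alpha$.\qed

\section{Application}\label{sec:example}

The example in~\cite[Section~7.2]{source} has $d=2$, $\ell=1$ and two modes, given by
\[
P_+=I_2,\qquad P_-=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\Lambda_\pm=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix}P_\pm,\qquad
R_\pm=r\begin{pmatrix}\pm2\\1\end{pmatrix}u,
\]
where $u$ is the row $(1,1)$. It is shown there that $\Sigma^\e_0$ is ES for small $\e$ when $0\le r<1/3$.

In both modes $D=-1$, $M=-2$, and the second row of $T$ is $u$. Hence $R\hat U_\s(s)=e^{-s}R$. Since $uR_+=3ru$ and $uR_-=-ru$, the set $\mathcal R$ is product bounded for $0\le r\le1/3$. For these $r$ we get $\tilde\lambda(\hat\Sigma)\le-1$, and Theorem~\ref{thm:upper} gives the exact rate $\lim_{\e\searrow0}\lambda(\Sigma^\e_0)=-2$.

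\section{Conclusion}

Under the hypotheses of~\cite{source}, each lower bound is obtained by passing to the limit along periodic signals, and each upper bound by estimating one interval in a suitable norm. The proof also shows how restrictive the hypothesis $\tilde\lambda(\hat\Sigma)<0$ is: every jump of $\tilde\Sigma$ is then zero, and the limiting exponent is that of the worst single reduced mode. We make no claim about the exact limit when there is no dwell time and this hypothesis fails.

\section{Appendix: approximation of the flow of one mode}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Put $M^\gamma=M-\gamma I_\ell$. By~\eqref{eq:uniform}, there is $a>0$ such that $\|e^{sM^\gamma}\|$ and $\|e^{sD}\|$ are at most $Ke^{-as}$ for all modes and all $s\ge0$. For a unit vector $(x_0,z_0)$, the curve $(x(s),z(s))=e^{-\gamma s}e^{sH^\e}(x_0,z_0)$ solves
\[
\dot x=M^\gamma x+Bz,\qquad\dot z=\frac1\e Dz+LMx+(LB-\gamma I_{d-\ell})z.
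\]
Fix $t\ge0$, and set $\eta=\min(\e,t)$ and $m=\max_{[0,t]}|(x,z)|\ge1$. Note that $\int_0^te^{-ar/\e}\,dr\le K\eta$. For $0\le s\le t$, variation of constants in the second equation gives
\begin{equation}\label{eq:z}
|z(s)-e^{sD/\e}z_0|\le Km\int_0^se^{-a(s-r)/\e}\,dr\le K\eta m.
\end{equation}
In particular $|z(r)|\le Km(e^{-ar/\e}+\eta)$ on $[0,t]$. Inserting this in the first equation gives
\begin{equation}\label{eq:x}
|x(s)-e^{sM^\gamma}x_0|\le Km\int_0^se^{-a(s-r)}\bigl(e^{-ar/\e}+\eta\bigr)\,dr\le K\eta m.
\end{equation}
Together these imply $m\le K+K\e m$. Hence $m\le2K$ for $\e\le\e_0:=1/(2K)$, whatever $t$ and the mode. Taking $s=t$ in~\eqref{eq:z} and~\eqref{eq:x}, we obtain
\[
\bigl\|e^{-\gamma t}e^{tH^\e}-\diag\bigl(e^{-\gamma t}e^{tM},e^{tD/\e}\bigr)\bigr\|\le K\min(\e,t).
\]
Multiplying by $T^{-1}$ on the left and by $T$ on the right gives~\eqref{eq:approx}.
\end{proof}

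\end{document}
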